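# A family of multi-term residual methods with the optimal complexity exponent for non-monotone equations near a monotone map

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ is bi-Lipschitz with condition number $\kappa$ and only values of $F$ are available. Fix $0<\theta<\pi/2$, and suppose that the increments of $F$ differ from those of an unknown monotone map by a relative error of at most $\cos\theta$. We prove that the dimension-free cost of reducing the residual by a factor $\epsilon$ is $\kappa^{\pi/(2\theta)}\log(1/\epsilon)$ evaluations, up to a factor polylogarithmic in $\kappa$. The upper bound is attained by a multi-term recursion whose constant coefficients depend on $\theta$ and the two Lipschitz constants. The lower bound holds for all deterministic methods.

On the larger class where increments of $x$ and $F$ make an angle of at most $\pi-\theta$, the same family has exponent at most $2\pi/(3\theta)$. For constant-coefficient recursions with one evaluation per iteration, we show that order $\log\kappa$ terms are necessary. We also show that their best exponent on the larger class is strictly greater than on its affine members.

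*2020 Mathematics Subject Classification.* 65H10, 90C06, 90C60, 47H05.

*Keywords.* Large-scale nonlinear equations, Non-monotone map, Derivative-free method, Global convergence, Evaluation complexity.

## 1. Introduction

Consider a large-scale system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

where $F$ may be nondifferentiable and only its values can be computed. For two points $x,x'$ we write $s=x-x'$ and $y=F(x)-F(x')$. We assume that all pairs satisfy

$$\mu\|s\|\le\|y\|\le L\|s\|,\qquad \kappa:=L/\mu>1. \tag{2}$$

By invariance of domain, $F$ is then a homeomorphism of $\mathbb R^n$, so (1) has a unique root $x^*$.

Derivative-free conjugate gradient (CG) methods combine the current residual with a few vectors from earlier iterations. Bojari and Eslahchi [3] studied a family of scaled three-term CG directions for minimization. Their strong global convergence theorem rests on the inequality

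$$y^Ts\ge\mu\|s\|^2. \tag{3}$$

In [3, Remark 4.5] they suggested that a modified line search enforcing (3) would make the family a convergent derivative-free method for non-monotone equations. That line search, however, demands a fixed positive decrease on every step of bounded length. It can therefore succeed only finitely often on a bounded level set. The question behind the remark remains: how badly may (3) fail, and what does the failure cost?

For monotone maps, projection methods converge globally [19], and under (3) extragradient-type methods need $O(\kappa\log(1/\epsilon))$ evaluations for relative accuracy $\epsilon$ in $x$ [20]. For general maps, the theory of the spectral residual method allows limit points that are not roots [10]. Newton–Krylov methods rely on regularity of the Jacobian [4].

Dimension-free bounds beyond monotonicity mostly assume $y^Ts\ge-r\|y\|^2$, or a one-point version of this inequality [7, 12]. Alacaoglu, Kim and Wright [1] reached the range $rL<1$. Another form of controlled non-monotonicity is treated in [6].

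Throughout the paper we fix $\theta\in(0,\pi/2)$ and put

$$p=\frac{\pi}{2\theta}.$$

Let $\mathcal A$ be the class of maps satisfying (2) and the angle condition

$$y^Ts\ge-\cos\theta\,\|y\|\|s\|. \tag{4}$$

Such conditions appear in the theory of scaled relative graphs [18]. Let $\mathcal L$ consist of the affine members of $\mathcal A$.

Let $\mathcal N$ be the class of maps satisfying (2) for which some monotone map $A$ obeys

$$\|y-(A(x)-A(x'))\|\le\cos\theta\,\|A(x)-A(x')\|\qquad\text{for all }x,x'. \tag{5}$$

This is nearness in the sense of Campanato [5]. A typical example is $F=A+K\circ A$, where $K$ has Lipschitz constant $\cos\theta$. The map $A$ is not available to the method.

Condition (5) says that $y$ is within angle $\pi/2-\theta$ of the increment of $A$, so $\mathcal N\subset\mathcal A$. Both classes go far beyond the range $rL<1$. For example, $\operatorname{diag}(\mu e^{i(\pi-\theta)},L)$ on $\mathbb C^2=\mathbb R^4$ belongs to $\mathcal N$ and requires $rL\ge\kappa\cos\theta$.

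The results of this paper, with $\mu,L,\theta$ known to the method, are the following:

- A family of multi-term residual methods converges globally and R-linearly on $\mathcal N\cup\mathcal L$. It needs $\kappa^p(\log\kappa)^{O(1)}\log(2/\epsilon)$ evaluations, independently of $n$.
- In large dimension, every deterministic method needs at least $\frac12(\kappa^p-1)\log(1/\epsilon)$ evaluations on $\mathcal N\cap\mathcal L$. Thus $p$ is the exact exponent for both classes.
- On all of $\mathcal A$, the family has exponent at most $4p/3$.
- Constant-coefficient recursions with one evaluation per iteration need order $\log\kappa$ terms. On $\mathcal A$ their exponent is strictly larger than $p$, so for these methods nonlinear equations are polynomially harder than linear ones.

Several ingredients are known. Our direction is a discrete fractional derivative [14], compressed by a sum of exponentials. Such compression was used for fractional gradient descent in [11], and the direction can also be viewed as negative momentum [9] with a long memory. Matignon [15] proved sector stability for *linear* fractional systems.

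Summing two-point inequalities over time lags goes back to Zames and Falb [21]; see also [13]. Our continuation argument follows [16]. The lower bound combines potential theory for matrix iterations [2, 8] with Nemirovsky's rotation argument [17]. The main new step is a choice of lag weights for which the nonlinear class $\mathcal N$ loses nothing against the linear theory.

Section 2 introduces the family, and Section 3 proves its convergence. Section 4 contains the general lower bound. Section 5 treats constant-coefficient recursions.

## 2. The new family of multi-term methods and its properties

Choose $\alpha\in(0,1)$ and $\delta\in(0,1/22]$. Set

$$h=\delta/L,\qquad b_j=(1+\delta)^{-j},\qquad r_j=1-b_j.$$

Let $M$ be the smallest integer such that

$$b:=b_M\le\delta^{6/(\alpha(1-\alpha))}\kappa^{-1/\alpha}, \tag{6}$$

and put $\rho=1-b/2$. Let $\nu$ be the probability measure

$$d\nu(t)=\frac{\sin\pi\alpha}{\pi}\,t^{\alpha-1}(1-t)^{-\alpha}\,dt,\qquad 0<t<1.$$

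Define $w_j=\nu((b_{j+1},b_j])$ for $0\le j<M$, and $w_M=\nu((0,b])$. The directions are

$$d_k=-hF(x_k)-\sum_{j=1}^M w_jr_jz_{j,k-1},\qquad z_{j,k}=r_jz_{j,k-1}+d_k. \tag{7}$$

**Algorithm 2.1.** *Multi-term residual family*

**Initialization:** Choose $x_0$ and $\epsilon\in(0,1)$. Set $k=0$ and $z_{j,-1}=0$ for all $j$.

```
while ||F(x_k)|| > ε ||F(x_0)|| do
  Compute d_k and z_{1,k}, ..., z_{M,k} by (7).
  Set x_{k+1} = x_k + d_k and k = k + 1.
end while
```

Each iteration uses one evaluation and $O(Mn)$ operations and storage. In the analysis we omit the stopping test and translate so that $x^*=0$.

Put $e_l=\sum_{j=0}^M w_jr_j^l$, so that $e_0=1$. Then (7) is equivalent to $\sum_{l=0}^k e_ld_{k-l}=-hF(x_k)$. Set $x_k=0$ for $k<0$ and $u_k=\rho^{-k}x_k$. We obtain

$$(\mathcal Tu)_k+h\rho^{-k}F(\rho^ku_k)=\rho^{-k}e_{k+1}x_0,\qquad k\ge-1, \tag{8}$$

where

$$(\mathcal Tu)_k=\sum_{l\ge0}e_l\rho^{-l}(\rho u_{k+1-l}-u_{k-l}).$$

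Write $\hat u(\omega)=\sum_ku_ke^{-ik\omega}$. Since $r_M<\rho$, the operator $\mathcal T$ is bounded on $\ell^2=\ell^2(\mathbb Z;\mathbb R^n)$. It multiplies $\hat u$ by $\Lambda(\rho e^{i\omega})$, where

$$\Lambda(\zeta)=\sum_{j=0}^M w_j\frac{\zeta(\zeta-1)}{\zeta-r_j}.$$

For $|\omega|\le\pi$, put $\sigma=|1-e^{i\omega}|$ and $\Lambda_0(\omega)=e^{i\omega}(1-e^{-i\omega})^\alpha$. For $\omega>0$ the argument of $\Lambda_0$ is $\pi\alpha/2+(1-\alpha/2)\omega$. By conjugate symmetry, for all $\omega$,

$$|\Lambda_0|=\sigma^\alpha,\qquad \operatorname{Re}\Lambda_0\ge\sigma^\alpha\big(\cos(\pi\alpha/2)-\sigma\big). \tag{9}$$

**Proposition 2.2.** *For all $\omega$, we have $|\Lambda(\rho e^{i\omega})-\Lambda_0(\omega)|\le4\delta\sigma^\alpha+7b^\alpha$.*

*Proof.* The moments of the beta distribution and the binomial series give

$$\int\frac{1-z}{1-(1-t)z}\,d\nu(t)=(1-z)^\alpha,\qquad |z|\le1. \tag{10}$$

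Taking $z=1/(1+a)$ shows that

$$\int\min(1,a/t)\,d\nu\le2\int\frac{a}{a+t}\,d\nu\le2a^\alpha,\qquad a>0. \tag{11}$$

Let $t^+$ be the smallest of $b_0,\dots,b_M$ that is at least $t$. Put $\xi=\rho e^{i\omega}-1$ and $\xi_0=e^{i\omega}-1$. By the definition of $w_j$ and by (10),

$$\Lambda=\rho e^{i\omega}\int\frac{\xi}{\xi+t^+}\,d\nu,\qquad \Lambda_0=e^{i\omega}\int\frac{\xi_0}{\xi_0+t}\,d\nu.$$

We have $|\xi-\xi_0|=b/2$ and $|\xi_0+t|^2=t^2+(1-t)\sigma^2\ge\max(t,\sigma/2)^2$. Hence

$$\left|\frac{\xi}{\xi+t^+}-\frac{\xi_0}{\xi_0+t^+}\right|\le\frac b{t^+},\qquad
\left|\frac{\xi_0}{\xi_0+t^+}-\frac{\xi_0}{\xi_0+t}\right|\le\Big(1-\frac t{t^+}\Big)\min(2,\sigma/t).$$

By (11), the first bound has integral at most $2b^\alpha$. The second has integral at most $4\delta\sigma^\alpha$ over $t>b$, and at most $4b^\alpha$ over $t\le b$. The factor $\rho$ contributes at most $(b/2)\sigma^\alpha\le b^\alpha$. □

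**Proposition 2.3.** *The function $\Lambda+\delta$ has no zero in $|\zeta|\ge\rho$.*

*Proof.* Partial fractions give

$$\Lambda(\zeta)=\zeta-\sum_jw_jb_j-\sum_j\frac{w_jr_jb_j}{\zeta-r_j}.$$

Thus $\operatorname{Im}\Lambda$ has the sign of $\operatorname{Im}\zeta$, and all zeros of $\Lambda+\delta$ are real. On $[\rho,\infty)$ the function $\Lambda$ increases, and $\Lambda(\rho)\ge-7b^\alpha>-\delta$ by Proposition 2.2 and (6). For $\zeta\le-\rho$, the definition gives $\Lambda(\zeta)\le\zeta<-\delta$. □

## 3. Global convergence analysis

Define $\chi=\chi(\alpha)>0$ by

$$\chi^2=(1-\alpha^2)\frac{\pi\alpha}{2}\cot\frac{\pi\alpha}{2}.$$

Since $1-\alpha^2\ge\cos(\pi\alpha/2)$ and $\cos t\le t\cot t\le1$ on $(0,\pi/2)$, we have $\cos(\pi\alpha/2)\le\chi\le1$.

**Assumption 3.1.** *One of the following holds:*

*A1: $F\in\mathcal N\cup\mathcal L$, and we put $c_*=\cos\theta$.*

*A2: $F\in\mathcal A$, and we put $c_*=\cos\theta/\chi$.*

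*In addition, $\Delta:=\cos(\pi\alpha/2)-c_*>0$ and $\delta\le c_0\Delta$, where $c_0\le1/22$ is the absolute constant fixed in Lemma 3.5.*

**Remark 3.2.** For $0\le\tau\le1$, let $F_\tau(x)=\tau F(x)+(1-\tau)Lx$.

- Adding a nonnegative multiple of $s$ to $y$ preserves (4).
- If $F$ satisfies (5), so does $F_\tau$, with $A_\tau(x)=\tau A(x)+(1-\tau)Lx$. Indeed, by monotonicity the increments of $A_\tau$ are at least as long as those of $\tau A$.
- Vectors $v,v'$ at an angle of at most $\pi-\theta$ satisfy $\|v+v'\|\ge\sin\theta\max(\|v\|,\|v'\|)$. Also $2\delta\le1-\cos\theta\le\sin\theta$. Hence $F_\tau$ satisfies (2) with constants $\delta\mu$ and $L$.

We write $\Phi_\tau(u)_k=h\rho^{-k}F_\tau(\rho^ku_k)$. In the rest of this section, an integral without limits means $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$.

For $0<\beta<2$ and $l\ge1$, the classical formula for the $l$th Fourier coefficient of $\sigma^\beta$ gives $-K_\beta(l)$, where

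$$K_\beta(l)=\frac{\Gamma(1+\beta)\sin(\pi\beta/2)}{\pi}\,\frac{\Gamma(l-\beta/2)}{\Gamma(l+1+\beta/2)}>0.$$

Since $\sigma^\beta$ vanishes at $\omega=0$, it follows that

$$\sigma^\beta=\sum_{l\ge1}K_\beta(l)|e^{il\omega}-1|^2. \tag{12}$$

Put $(D_lu)_k=\rho^lu_{k+l}-u_k$, and define inner products on $\ell^2$ by

$$[u,q]_\beta=\sum_{l\ge1}K_\beta(l)\langle D_lu,D_lq\rangle=\int a_\beta\operatorname{Re}(\hat u^*\hat q),\qquad
a_\beta=\sum_{l\ge1}K_\beta(l)|\rho^le^{il\omega}-1|^2.$$

The associated norms are written $[u]_\beta$. If $q=\Phi_\tau(u)$, then each pair $((D_lu)_k,(D_lq)_k)$ is a positive multiple of a pair $(s,y)$ for the map $hF_\tau$. Our two-point inequalities can therefore be summed with any of these weights.

**Lemma 3.3.** *We have*

$$\chi^2K_1(l)^2\le K_{1-\alpha}(l)K_{1+\alpha}(l),\qquad \chi^2a_1^2\le a_{1-\alpha}a_{1+\alpha},\qquad |a_\beta^{1/2}-\sigma^{\beta/2}|\le b^{\beta/2}.$$

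*Proof.* The reflection formula gives $\Gamma(2-\alpha)\Gamma(2+\alpha)\cos^2(\pi\alpha/2)=\chi^2$. Therefore

$$K_{1-\alpha}(l)K_{1+\alpha}(l)=\frac{\chi^2/\pi^2}{\big((l-\frac12)^2-\frac{\alpha^2}4\big)\big((l+\frac12)^2-\frac{\alpha^2}4\big)}\ge\chi^2K_1(l)^2.$$

The second inequality follows by Cauchy–Schwarz.

For the third, Minkowski's inequality bounds the square of its left side by $\sum_lK_\beta(l)(1-\rho^l)^2$. Moreover,

$$(1-\rho^l)^2\le\min(1,bl/2)^2\le2-\frac{2\sin bl}{bl}=\frac1b\int_0^b|e^{il\omega}-1|^2\,d\omega.$$

By (12), the sum is at most $b^\beta$. □

**Lemma 3.4.** *Let Assumption 3.1 hold. Put $a=a_1^2/a_{1-\alpha}$ in case A1 and $a=a_{1+\alpha}$ in case A2. For $u\in\ell^2$ and $q=\Phi_\tau(u)$,*

$$[u,q]_1\ge-c_*\Big(\int a|\hat u|^2\Big)^{1/2}[q]_{1-\alpha}. \tag{13}$$

*Proof.* Suppose first that $F\in\mathcal N$. Normalize $A(0)=0$ and put $q'_k=h\rho^{-k}A_\tau(\rho^ku_k)$. Conditions (2) and (5) make $A_\tau$ Lipschitz, so $q'\in\ell^2$. Summing monotonicity with the weights $K_1$, and the square of (5) with the weights $K_{1-\alpha}$, gives

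$$[u,q']_1\ge0,\qquad [q-q']_{1-\alpha}\le\cos\theta\,[q']_{1-\alpha}.$$

Let $\tilde u$ have Fourier transform $(a_1/a_{1-\alpha})\hat u$. Then $[u,\cdot]_1=[\tilde u,\cdot]_{1-\alpha}$ and $[\tilde u]_{1-\alpha}^2=\int a|\hat u|^2$. We may assume that $\tilde u$ and $q'$ are nonzero, since otherwise (13) is trivial.

In the inner product $[\cdot,\cdot]_{1-\alpha}$, the angle between $\tilde u$ and $q'$ is at most $\pi/2$. The angle between $q'$ and $q$ is at most $\pi/2-\theta$. The triangle inequality for angles proves (13).

If $F\in\mathcal L$, apply (4) to the real and imaginary parts of $\hat u$. This gives $\operatorname{Re}(\hat u^*\hat q)\ge-\cos\theta\,|\hat u||\hat q|$, and (13) follows by Cauchy–Schwarz.

In case A2, (4) and Lemma 3.3 give

$$[u,q]_1\ge-\cos\theta\sum_lK_1(l)\|D_lu\|\|D_lq\|\ge-\frac{\cos\theta}{\chi}[u]_{1+\alpha}[q]_{1-\alpha}.\qquad\square$$

**Lemma 3.5.** *The absolute constant $c_0$ can be chosen so that, under Assumption 3.1,*

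$$\|u\|\le\frac4b\,\|\mathcal Tu+\Phi_\tau(u)\|\qquad\text{for all }u\in\ell^2,\ \tau\in[0,1].$$

*Proof.* All constants in this proof are absolute and independent of $c_0$. Put

$$q=\Phi_\tau(u),\quad v=\mathcal Tu+q,\quad V=\|v\|,\quad X^2=\int\sigma^{1+\alpha}|\hat u|^2,\quad Z=X+V.$$

Let $\omega_1=(\delta^3/\kappa)^{1/\alpha}$ and $\omega_0=\delta^2\omega_1$. By (6), $b/\omega_0\le\delta^{2/(\alpha(1-\alpha))}$. Let $H=\{\omega:\sigma\ge\omega_0\}$. For $\beta\in\{1-\alpha,1,1+\alpha\}$, Proposition 2.2 and Lemma 3.3 yield

$$\begin{aligned}
a_\beta&=(1+O(\delta))\sigma^\beta,& |\Lambda-\Lambda_0|&\le11\delta\sigma^\alpha&&\text{on }H,\\
a_\beta&\le4\omega_0^\beta,& |\Lambda|&\le2\omega_0^\alpha&&\text{off }H.
\end{aligned} \tag{14}$$

Also $a_\beta\le9$ and $a\le\delta^{-2}a_{1+\alpha}$ everywhere, the latter because $\chi\ge\delta$.

*Step 1: low frequencies.* By (14), $|\Lambda|\le2\omega_1^\alpha+2\omega_1^{(\alpha-1)/2}\sigma^{(1+\alpha)/2}$. The lower Lipschitz bound in Remark 3.2 therefore gives

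$$\frac{\omega_1^\alpha}{\delta}\|u\|=\frac{\delta^2}{\kappa}\|u\|\le\|q\|\le V+2\omega_1^\alpha\|u\|+2\omega_1^{(\alpha-1)/2}X.$$

Absorbing the middle term, we obtain

$$\omega_1^{(1+\alpha)/2}\|u\|\le4\delta Z. \tag{15}$$

Off $H$, every weight multiplying $|\hat u|^2$ below is $O(\delta^{-2}\omega_0^{1+\alpha})=O(\omega_1^{1+\alpha})$. By (15), its contribution to the integral is $O(\delta^2Z^2)$. In particular,

$$\Big(\int a|\hat u|^2\Big)^{1/2}\le X+C\delta Z,\qquad [q]_{1-\alpha}\le X+C\delta Z+3V, \tag{16}$$

$$[u]_{1+\alpha}\le CZ,\qquad |[u,v]_1|\le V\Big(\int a_1^2|\hat u|^2\Big)^{1/2}\le CZV. \tag{17}$$

*Step 2: high frequencies.* The map $hF_\tau$ is $\delta$-Lipschitz, so

$$[\mathcal Tu]_{1+\alpha}\le\delta[u]_{1+\alpha}+3V\le C(\delta Z+V).$$

On $H$ we have $\sigma^{1+3\alpha}\le Ca_{1+\alpha}|\Lambda|^2$. Since $\sigma^{2+\alpha}\le2\sigma^{1+2\alpha}$, Cauchy–Schwarz gives

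$$\int_H\sigma^{2+\alpha}|\hat u|^2\le2X\Big(\int_H\sigma^{1+3\alpha}|\hat u|^2\Big)^{1/2}\le CZ(\delta Z+V).$$

Together with (9) and (14), this shows that

$$[u,\mathcal Tu]_1=\int a_1\operatorname{Re}\Lambda\,|\hat u|^2\ge\cos(\pi\alpha/2)X^2-CZ(\delta Z+V). \tag{18}$$

*Step 3: conclusion.* By (13), (16) and (17),

$$[u,\mathcal Tu]_1=[u,v]_1-[u,q]_1\le c_*X^2+CZ(\delta Z+V).$$

Compare this with (18) and use $Z^2\le X^2+2ZV$. We get $\Delta Z\le C_1(\delta Z+V)$ for an absolute constant $C_1$.

Choose $c_0=\min\{1/22,1/(2C_1)\}$. Then $\Delta Z\le2C_1V$, so $\delta Z\le V$. The lemma follows from (15), because $b\le\omega_1\le\omega_1^{(1+\alpha)/2}$. □

**Theorem 3.6.** *Under Assumption 3.1, for every $n$ and every $x_0$, the iterates of Algorithm 2.1 satisfy*

$$\|x_k-x^*\|\le6b^{-3/2}(1-b/2)^k\|x_0-x^*\|.$$

*In particular, $\lim_{k\to\infty}\|F(x_k)\|=0$.*

*Proof.* Let $v\in\ell^2$ vanish for $k<-1$. The equation

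$$\mathcal Tu+\Phi_\tau(u)=v \tag{19}$$

has a unique solution vanishing for $k<0$, since its $k$th component determines $u_{k+1}$. Call $\tau$ *stable* if this solution lies in $\ell^2$ for every such $v$.

We have $\Phi_0(u)=\delta u$. By Proposition 2.3, $1/(\Lambda+\delta)=\sum_{l\ge1}g_l\zeta^{-l}$ with $\sum_l|g_l|\rho^{-l}<\infty$. Convolution with $(g_l\rho^{-l})$ solves (19) for $\tau=0$, so $0$ is stable.

Suppose that $\tau$ is stable and $|\tau'-\tau|\le b/8$. Let $u$ solve (19) for $\tau'$. Then $u$ solves (19) for $\tau$ with right side $v+\Phi_\tau(u)-\Phi_{\tau'}(u)$, and

$$\|\Phi_\tau(u)_k-\Phi_{\tau'}(u)_k\|\le2\delta|\tau-\tau'|\|u_k\|\le\frac b8\|u_k\|.$$

Truncating this right side after index $N$ does not change $u_0,\dots,u_N$. Let $U_N$ be the $\ell^2$ norm of these terms. Stability and Lemma 3.5 give $U_N\le4\|v\|/b+U_N/2$ for every $N$. Thus $\tau'$ is stable, and after finitely many such steps $1$ is stable.

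Finally, $e_l\le(1-b)^l\le\rho^{2l}$, so the right side of (8) has norm at most $\sqrt{2/b}\,\|x_0\|$. Lemma 3.5 gives $\rho^{-k}\|x_k\|\le\|u\|\le6b^{-3/2}\|x_0\|$. □

**Corollary 3.7.** *Let $\kappa\ge8$. With suitable parameters, Algorithm 2.1 stops after $N$ evaluations, where:*

*1) On $\mathcal N\cup\mathcal L$, $N\le C\kappa^p(\log\kappa)^C\log(2/\epsilon)$ and $M\le C\log^2\kappa$.*

*2) On $\mathcal N\cup\mathcal L$, for each fixed $p'>p$, $N\le C\kappa^{p'}\log(2/\epsilon)$ and $M\le C\log\kappa$.*

*3) On $\mathcal A$, $N\le C\kappa^{4p/3}\log(2/\epsilon)$ and $M\le C\log\kappa$.*

*The constants depend only on $\theta$, and in 2) also on $p'$.*

*Proof.* Take $\delta=c_0\Delta$. By Theorem 3.6 and (2),

$$N\le2+\frac2b\log\frac{6\kappa}{b^{3/2}\epsilon}.$$

Moreover, $b$ is at least half the right side of (6), and $M=\log(1/b)/\log(1+\delta)$.

1) Take $\alpha=(1-1/\log\kappa)/p$. Then $\alpha\in[1/(2p),1/p]$, $\kappa^{1/\alpha}\le e^{2p}\kappa^p$ and $\Delta\ge\theta\sin(\theta/2)/\log\kappa$.

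2) Take any fixed $\alpha\in(1/p',1/p)$.

3) We first check that $\Delta>0$ in case A2 for $\alpha=3/(4p)$. Put $t=\pi\alpha/2=3\theta/4$ and $S_k=\sum_{l\ge1}l^{-2k}$. Euler's products for sine and cosine give

$$\log\frac{\chi^2\cos^2t}{\cos^2\theta}=\sum_{k\ge1}\frac{(t/\pi)^{2k}}k\Big[\big(2(16/9)^k-3\big)(4^k-1)S_k+S_k-4^k\Big].$$

For $k=1$ the bracket is $4\pi^2/9-4>0$. For $k\ge2$ it exceeds $3(4^k-1)-4^k>0$. Hence $\Delta>0$. By continuity this remains true for a slightly larger $\alpha$, which absorbs the factor $\log\kappa$ in $N$. □

**Remark 3.8.** The class $\mathcal A$ has a simple sufficient condition. Let $F$ be $C^1$, with Jacobians in a compact set of matrices having no eigenvalue in $(-\infty,0]$. Then $\|(F'(x)+tI)^{-1}\|\le C/(1+t)$ for all $t\ge0$. Hadamard's global inverse theorem gives $\|y+ts\|\ge(1+t)\|s\|/C$. Taking $t=0$ and $t=\|y\|/\|s\|$ shows that $F\in\mathcal A$ for some $\mu,L,\theta$.

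## 4. A matching lower bound

A deterministic method chooses $x_0$ and then chooses each query $x_j$ from the earlier values of $F$. Its output is counted as a query. Put

$$\Sigma=\{\lambda\in\mathbb C:\ \mu\le|\lambda|\le L,\ |\arg\lambda|\le\pi-\theta\}.$$

A complex diagonal matrix with entries in $\Sigma$, viewed as a real map, belongs to $\mathcal N\cap\mathcal L$. To obtain $A$ in (5), keep each entry with $\operatorname{Re}\lambda\ge0$ and replace every other entry by $i|\lambda|^2/\operatorname{Im}\lambda$.

**Theorem 4.1.** *Let $k\ge1$ and $n\ge2(k+1)^2+k+2$. For every deterministic method there is $F\in\mathcal N\cap\mathcal L$ on $\mathbb R^n$, with any prescribed value $\|F(x_0)\|>0$, such that*

$$\min_{j\le k}\|F(x_j)\|\ge\Big(\frac{\kappa^p-1}{\kappa^p+1}\Big)^k\|F(x_0)\|.$$

*Consequently, a dimension-free guarantee of relative residual $\epsilon$ requires at least $\frac12(\kappa^p-1)\log(1/\epsilon)$ evaluations.*

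*Proof.* Put $K=\kappa^p$ and $\vartheta=(K-1)/(K+1)$. For $\operatorname{Re}z\ge0$ define

$$\varphi(z)=L\Big(\frac{1+z}{K+z}\Big)^{1/p}\,\frac{1-z}{1+z}\,\frac{K+z}{K-z}.$$

At $z=i\omega$ its modulus lies in $[\mu,L]$, and its argument is $-(2-1/p)(\arctan\omega-\arctan(\omega/K))$. Thus $\varphi(i\mathbb R)\subset\Sigma$.

Let $P$ be a real polynomial of degree at most $k$ with $P(0)=1$. The function $P(\varphi(z))((K-z)/(K+z))^k$ is bounded and holomorphic in the right half-plane, and equals $\vartheta^k$ at $z=1$. Poisson's formula and Cauchy–Schwarz give

$$\vartheta^{2k}\le\int_{-\infty}^{\infty}|P(\varphi(i\omega))|^2\frac{d\omega}{\pi(1+\omega^2)}.$$

The right side depends only on the means of $\operatorname{Re}(\lambda^j\bar\lambda^l)$, $0\le j,l\le k$, under a probability measure on $\Sigma$. By Carathéodory's theorem, a probability measure on $\Sigma$ with at most $(k+1)^2+1$ atoms $\lambda_j$ has the same means. Let $J=\operatorname{diag}(\lambda_j)$, and let the entries of $g$ be the square roots of the masses. Then

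$$\|P(J)g\|\ge\vartheta^k\|g\| \tag{20}$$

for all such $P$. Rescale $g$ to the prescribed norm.

Extend $J$ to $\tilde J=J\oplus LI$ on $\mathbb R^n$, and choose orthonormal vectors $f_1,\dots,f_k$ in the second block. We construct an orthogonal matrix $U$ and take

$$F(x)=U\big(\tilde JU^T(x-x_0)+g\big).$$

Let $E_j=\operatorname{span}\{g,Jg,\dots,J^jg,f_1,\dots,f_j\}$, and start with any isometry $U$ on $E_0$. Suppose that $U$ is defined on $E_{j-1}$ and determines the first $j$ answers. These answers determine $x_j$. Extend $U$ isometrically to $f_j$ so that $x_j-x_0\in U(E_{j-1}+\mathbb Rf_j)$, and then extend it to $E_j$. This determines $F(x_j)$ without changing earlier answers.

After step $k$, complete $U$ to an orthogonal matrix. The first block of $U^TF(x_j)$ is $P(J)g$ with $\deg P\le j$ and $P(0)=1$, so (20) applies. The last assertion follows from $\log(1/\vartheta)\le2/(K-1)$. □

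## 5. The limits of constant-coefficient recursions

A *stationary method of order $m$* is a recursion

$$\sum_{l=0}^mP_lx_{k+l}+\sum_{l=0}^{m-1}Q_lF(x_{k+l})=0,\qquad k\ge0, \tag{21}$$

with real coefficients, $P_m=1$ and $\sum_lP_l=0$. The coefficients may depend on $\mu,L,\theta$. The method *converges* on a class if, for every map in the class, every solution of (21) tends to $x^*$. It has *rate* $r<1$ if every solution satisfies $\|x_k-x^*\|=O(r^k)$. We write $P(\zeta)$ and $Q(\zeta)$ for the polynomials with these coefficients.

Algorithm 2.1 is stationary of order $M+1$, with $Q=h\prod_{j=1}^M(\zeta-r_j)$ and $P=\Lambda Q/h$. Every solution of this recursion gives a solution of (19) with $\tau=1$ and $v_k=O((r_M/\rho)^k)$. Under Assumption 3.1, the proof of Theorem 3.6 therefore gives rate $1-b/2$.

Suppose that (21) converges for all maps $x\mapsto\lambda x$ with $\lambda\in\Sigma$. Then $P+\lambda Q$ has no zero in $|\zeta|\ge1$. Hence $R=P/Q$ omits $-\Sigma$ there, with $R(1)=0$ and $R(\infty)=\infty$. Put

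$$G(z)=R\Big(\frac{1+z}{1-z}\Big),\qquad D(z)=\frac{zG'(z)}{G(z)}.$$

The function $G$ omits $-\Sigma$ in the right half-plane, and $G(0)=0$, $G(1)=\infty$. It is real on the real axis and omits $[-L,-\mu]$. So there is an interval $[z_1,z_2]\subset(0,1)$ on which $G$ runs from $\mu$ to $L$ without leaving $[\mu,L]$. Each subrange of $[\mu,L]$ is crossed in the same way on a subinterval.

**Lemma 5.1.** *Consider a sequence of such functions $G$ and points $z_0>0$, with $t=G(z_0)>0$, $t/\mu\to\infty$ and $t/L\to0$. Then $\limsup|D(z_0)|\le1/p$. If $D(z_0)\to1/p$, then $G(z_0z)/t\to z^{1/p}$ locally uniformly in the right half-plane.*

*Proof.* The rescaled functions eventually omit a fixed disc about $-1$, so they form a normal family. Every limit $\hat G$ satisfies $\hat G(1)=1$.

If $\hat G$ is nonconstant, Hurwitz's theorem and the open mapping theorem show that its values lie in the sector $\{w\ne0,\infty:|\arg w|<\theta\}$. Thus $\hat G^p$ maps the right half-plane into itself and fixes $1$. By the Schwarz lemma, $|\hat G'(1)|\le1/p$, and $\hat G'(1)=1/p$ only if $\hat G(z)=z^{1/p}$. □

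**Theorem 5.2.** *For $\kappa\ge\kappa_0(\theta)$, every stationary method that converges on $\mathcal N\cap\mathcal L$ in $\mathbb R^2$ has order*

$$m\ge\frac{1-1/p}{48}\log\kappa.$$

*Proof.* Take an interval $I$ on which $G$ crosses $[\mu\kappa^{1/3},\mu\kappa^{2/3}]$. By Lemma 5.1, for large $\kappa$ we have $|D|\le(1+1/p)/2$ on $I$, uniformly over all methods. Hence

$$|D|\le\frac{2}{1-1/p}\operatorname{dist}(D,\mathbb Z)\quad\text{on }I.$$

Now $D(z)=\sum\pm z/(z-c)$, summed over at most $2m$ finite zeros and poles $c$ of $G$. Terms with $c=0$ are integers. For $c\ne0$ and $z>0$, put $\eta_c=\min(z/|c|,|c|/z)$. If $\eta_c\le1/2$, the corresponding term is within $2\eta_c$ of an integer. It follows that $\operatorname{dist}(D,\mathbb Z)\le2\sum_c\eta_c$, which is also trivially true if some $\eta_c>1/2$.

Since $\int_0^\infty\eta_c\,dz/z=2$, we obtain

$$\frac13\log\kappa=\int_ID\,\frac{dz}z\le\frac{16m}{1-1/p}.\qquad\square$$

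Thus no fixed number of terms suffices, and the storage in parts 2) and 3) of Corollary 3.7 has the right order among stationary methods.

To compare $\mathcal A$ with $\mathcal L$, we use a resonance between three frequencies. On $\mathbb C^3=\mathbb R^6$, define

$$W(x)=\Big(\frac{2x_3\bar x_2}{|x_2|+|x_3|},\ \frac{2x_3\bar x_1}{|x_1|+|x_3|},\ \frac{2x_1x_2}{|x_1|+|x_2|}\Big),$$

where a component is zero if its denominator vanishes. The map $W$ is Lipschitz, and $W_j$ does not depend on $x_j$. Also $W(x)=x$ whenever $x=r(e^{i\phi},e^{2i\phi},e^{3i\phi})$ with $r>0$.

**Lemma 5.3.** *There is $\eta>0$ such that, whenever $c_j$ is sufficiently close to $j^{1/p}e^{i\theta}$ for $j=1,2,3$, the map*

$$F_c(x)_j=-\frac{c_j}{1-i\eta}\big(x_j-i\eta W_j(x)\big)$$

*satisfies (4) and $\frac14\|s\|\le\|y\|\le5\|s\|$.*

*Proof.* First take $c_j=j^{1/p}e^{i\theta}$. Then $c_j/(1-i\eta)=t_je^{i\theta'}$, where $\theta'=\theta+\arctan\eta$ and $t_j=j^{1/p}/\sqrt{1+\eta^2}$. Below, $\eta$ is small and all constants depend only on $\theta$.

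By homogeneity we may assume $\|s\|=1$. Put

$$n_j=|s_j|,\qquad \bar t=\sum_jt_jn_j^2,\qquad B=\sum_jn_j\sqrt{1-n_j^2}.$$

The increment of $W_j$ is $O\big(\sqrt{1-n_j^2}\big)$. Hence $\|y\|$ and $\bar t$ lie in $[1/2,4]$, and

$$y^Ts\ge-\bar t\cos\theta'-C\eta B,\qquad
\|y\|^2\ge\bar t^2+\sum_{j<l}(t_j-t_l)^2n_j^2n_l^2-C\eta B.$$

The numbers $t_j$ are separated, and $B^2\le6\sum_{j<l}n_j^2n_l^2$. Therefore $\|y\|\ge\bar t+B^2/C-C\eta B$. Since $\cos\theta'\ge\frac12\cos\theta$, we get

$$y^Ts+\cos\theta'\,\|y\|\ge B^2/C-C\eta B\ge-C'\eta^2.$$

It follows that

$$y^Ts+\cos\theta\,\|y\|\ge\tfrac12(\cos\theta-\cos\theta')-C'\eta^2.$$

The first term on the right has order $\eta$, so the right side is a positive constant for small fixed $\eta$. A small change in $c$ changes $y$ by a uniformly small amount, which proves the lemma. □

**Theorem 5.4.** *There are $p_1>p$ and $\kappa_1$, depending only on $\theta$, such that for $\kappa\ge\kappa_1$ no stationary method, of any order, has rate $1-\kappa^{-p_1}$ on $\mathcal A$ in $\mathbb R^6$.*

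*Proof.* Suppose otherwise. Then there is a sequence of methods with $\kappa\to\infty$ and rates $1-\gamma$, where $\gamma=\kappa^{-p-o(1)}$.

Testing on linear maps shows that $R$ omits $-\Sigma$ in $|\zeta|>1-\gamma$. For $\kappa\ge2$, the function $1/(R/\mu+3/2)$ is therefore holomorphic and bounded by $2$ in $|\zeta-1|<\gamma$. It equals $2/3$ at $\zeta=1$, and $2/5$ wherever $R=\mu$. By the Schwarz lemma, $R(\zeta)=\mu$ forces $|\zeta-1|\ge\gamma/10$. Hence $z_1\ge\gamma/21$, and

$$\log(z_2/z_1)\le(p+o(1))\log\kappa.$$

Take a subinterval on which $G$ crosses $[\mu\log\kappa,L/\log\kappa]$. By the mean value theorem it contains a point $z_0$ with $D(z_0)\ge1/p-o(1)$. Put $t=G(z_0)$. Lemma 5.1 gives $G(z_0z)/t\to z^{1/p}$. Each rescaled function has a pole at $1/z_0>1$, while the limit has no poles. Thus $z_0\to0$.

Fix a small $\iota>0$, and put $\zeta_j=\exp(2z_0(\iota+ij))$ for $j=1,2,3$. Then

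$$c_j:=\frac{R(\zeta_j)}t=\frac{G\big(\tanh(z_0(\iota+ij))\big)}t\longrightarrow(\iota+ij)^{1/p}.$$

As $\iota\to0$, these limits tend to $j^{1/p}e^{i\theta}$. For small $\iota$ and large $\kappa$, Lemma 5.3 therefore gives $F=tF_c\in\mathcal A$, with root $0$.

Consider the sequence $x_k=(\zeta_1^k,\zeta_2^k,\zeta_3^k)$. We have $W(x_k)=x_k$, so $F(x_k)_j=-R(\zeta_j)\zeta_j^k$. The sequence thus solves (21). It is unbounded because $|\zeta_j|>1$, a contradiction. □

In contrast, on $\mathcal N\cup\mathcal L$ Algorithm 2.1 has rate $1-\kappa^{-p'}$ for every fixed $p'>p$ and all large $\kappa$.

## 6. Conclusion

For fixed $\theta\in(0,\pi/2)$ and known $\mu,L,\theta$, we obtained the following.

- The dimension-free deterministic complexity exponent is exactly $\pi/(2\theta)$ for bi-Lipschitz maps satisfying the nearness condition (5). A single-loop method without line search attains it up to polylogarithmic factors.
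- Under the angle condition (4) alone, the exponent lies between $\pi/(2\theta)$ and $2\pi/(3\theta)$.
- Among stationary methods, order $\log\kappa$ terms are necessary and sufficient for convergence. Their best exponent on the full angle class is strictly larger than on its affine members.

We have not determined the exact exponent on the full angle class. Theorems 5.2 and 5.4 do not cover adaptive coefficients, such as those in [3]. The constants in (6) were chosen to keep the proofs short, and we make no claim about numerical performance.
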